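\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{primedinner}{Theorem}
\newenvironment{primed}[1]{\renewcommand\theprimedinner{#1$'$}\primedinner}{\endprimedinner}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\UP}{\mathcal{UP}}
\newcommand{\UZ}{\mathcal{UZ}}
\newcommand{\st}[2]{\overset{\mathrm{(#1)}}{#2}}
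\allowdisplaybreaks

\title{Exact Bode-Like Bounds for Continuous-Time Linear Plants subject to Non-Gaussian Control and Measurement Noise: A Prediction-Theoretic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
The infima of four Bode-like integrals are determined for a strictly proper single-input single-output continuous-time plant. The noise is strictly stationary, with finite variance and a spectral density satisfying the Paley--Wiener condition, and its distribution is otherwise arbitrary. The infima range over all causal mean-square stabilizing controls, with access to the past noise allowed, whose signals have power spectra and obey a roll-off or tracking constraint. For the two weighted integrals the plant must have no zero at the origin. Each infimum is the classical value, given by the unstable poles or zeros, minus an explicit constant that compares nonlinear with linear prediction of the noise. Hence the classical bounds hold for all such controls if and only if the best predictor of the noise is linear. For rational noise spectra, finite-dimensional output feedback approaches the infima under the strictest form of the constraint, provided that the plant is minimum phase (control noise) or stable (measurement noise).
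\end{abstract}

\section{Introduction}\label{sec1}

Bode's integral expresses the cost of disturbance rejection: a linear loop that attenuates noise in one band must amplify it in another, and unstable poles raise the cost~\cite{Bode,FL}. A weighted integral of the complementary sensitivity plays the same role for nonminimum phase zeros~\cite{Middleton,Seron}. Information theory has carried these laws over to nonlinear controllers, with ratios of power spectral densities (PSDs) taking the place of transfer functions. The resulting Bode-like integrals were studied in discrete time in~\cite{MDD,MD,Okano,Ishii}, and in continuous time by Li and Hovakimyan~\cite{Li}.

The closest work is that of Wan, Li, and Hovakimyan~\cite{Wan}. For Gaussian control noise $w$ and measurement noise $d$, their Corollary~3 gives
\begin{equation}\label{old}
\frac1{2\pi}\int\log T_{uw}(\omega)\,d\omega\ge\sum_{p_i\in\UP}p_i,\qquad
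\frac1{2\pi}\int\log T_{yd}(\omega)\,\frac{d\omega}{\omega^2}\ge\sum_{z_i\in\UZ}\frac1{z_i},
\end{equation}
along with bounds for the load disturbance and noise sensitivities. The derivation needs stationary loop signals with spectra in Pinsker's class $\mathbb F$, an injectivity assumption, and a stationary Gaussian noise in a frequency-inverted system. The last two requirements are left for further study in~\cite{Wan}, and the relaxation of the noise distribution is raised in~\cite{WanPSD}. For non-Gaussian noise, the bounds known to us subtract a negentropy rate~\cite{Fang14,FangTAC,FangBook}. In continuous time such a rate can be infinite even for simple noises with jumps. Two questions remain: i) for which noises does~\eqref{old} hold under every causal controller, and ii) what are the best bounds for the other noises?

This paper answers both questions for strictly proper scalar plants and strictly stationary finite-variance noise satisfying the Paley--Wiener condition. For a noise $n$, let $\rho_n(\sigma)$ be the ratio of the best nonlinear to the best linear mean-square error in predicting $\int_0^\infty e^{-\sigma t}n(t)dt$ from the past. Consider all causal stabilizing controls whose signals have spectra, including those that measure the noise directly. Impose the analogue of a loop gain of relative degree two for the first integral, and of a double integrator for the second. We prove that
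\begin{align*}
\inf\ \frac1{2\pi}\int\log T_{uw}\,d\omega&=\sum_{p_i\in\UP}p_i-\sup_{\sigma>0}\frac{\sigma\,[1-\rho_w(\sigma)]}{4},\\
\inf\ \frac1{2\pi}\int\log T_{yd}\,\frac{d\omega}{\omega^2}&=\sum_{z_i\in\UZ}\frac1{z_i}-\sup_{\sigma>0}\frac{1-\rho_d(\sigma)}{4\sigma},
\end{align*}
the second formula for plants with no zero at the origin. The other two integrals, normalized by the plant gain, have the same infima. Thus~\eqref{old} holds exactly for the noises whose best predictor is linear. Even for Gaussian noise, the result removes the class $\mathbb F$, injectivity, and inverse-frequency assumptions, and it allows time-varying controllers.

Section~\ref{sec2} sets up the problem. Section~\ref{sec3} bounds the sensitivity-like functions by prediction errors. Section~\ref{sec4} derives the infima and constructs controllers that approach them, and Section~\ref{sec5} concludes.

\textit{Notations}. Integrals without limits are over $\mathbb R$, logarithms are natural, and relations between spectral densities hold almost everywhere. All $\sigma$-fields are completed. A rational function is stable if all its poles have negative real part. The output of a filter $R$ driven by $g$ is written $Rg$. For $\re s>0$, the Poisson mean and the geometric mean of a function of frequency are
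\[
P_s[f]=\frac1\pi\int\frac{\re s}{|s-j\omega|^2}f(\omega)\,d\omega,\qquad \cG_s[f]=\exp P_s[\log f].
\]
For $f\ge0$, Jensen's inequality gives $\cG_s[f]\le P_s[f]$. Also $\cG_\sigma[\,|\omega|\,]=\sigma$ for $\sigma>0$. The power seminorm of a process is given by $\|g\|^2=\limsup_{\theta\to\infty}\theta^{-1}\int_0^\theta\E|g(t)|^2dt$.

\section{Preliminaries and Problem Formulation}\label{sec2}

The plant has scalar input and output and the minimal realization
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sI-A)^{-1}B=\frac{b(s)}{a(s)}\not\equiv0 .
\end{equation}
The polynomials $a(s)=\det(sI-A)$ and $b(s)$ are coprime, and $r\ge1$ is the relative degree. The lists $\UP$ and $\UZ$ contain the poles and zeros with positive real part, with multiplicity. Their Blaschke products are
\[
\Pi_p(s)=\prod_{p_i\in\UP}\frac{s-p_i}{s+\bar p_i},\qquad \Pi_z(s)=\prod_{z_i\in\UZ}\frac{s-z_i}{s+\bar z_i}.
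\]
We use the two loops of~\cite{Wan}. In the \emph{control noise loop}, the controller produces $v$ and the plant receives $u=w-v$. In the \emph{measurement noise loop}, the controller produces $u$ and the error is $e=d-y$. The letter $n$ stands for $w$ or $d$, and the following assumption is in force throughout.

\begin{assumption}\label{ass}
The noise $n(t)$, $t\in\mathbb R$, is real, zero-mean, strictly stationary, and mean-square continuous, with finite variance. Its spectral measure is absolutely continuous, with a density $\phi_n$ satisfying the Paley--Wiener condition $\int|\log\phi_n(\omega)|\,(1+\omega^2)^{-1}d\omega<\infty$.
\end{assumption}

Let $\cN_t$ be the $\sigma$-field generated by $n(\tau)$, $\tau\le t$. The closed linear span of these variables is called the linear past at time $t$.

\begin{definition}\textnormal{(\textbf{Power Spectrum})}
A real measurable process $g(t)$, $t\ge0$, has a spectrum if $\sup_t\E g(t)^2<\infty$ and
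\[
r_g(\tau)=\lim_{\theta\to\infty}\frac1\theta\int_0^\theta\E[g(t+|\tau|)g(t)]\,dt
\]
exists and is continuous. Then $r_g(\tau)=(2\pi)^{-1}\int e^{j\omega\tau}\mu_g(d\omega)$ for a finite positive measure $\mu_g$. The PSD $\phi_g$ is the density of the absolutely continuous part of $\mu_g$.
\end{definition}

This is the usual time-averaged spectrum. It applies to stationary signals, and also to asymptotically or periodically stationary ones.

\begin{definition}\textnormal{(\textbf{Admissible Loop})}
A loop satisfying~\eqref{plant} for $t\ge0$ is admissible if
\begin{enumerate}
\item[(i)] there is a random element $\xi$, independent of $n$, such that $x(t)$ and $u(t)$ are measurable with respect to the $\sigma$-field $\cF_t$ generated by $\cN_t$ and $\xi$;
\item[(ii)] $\sup_{t\ge0}\E|x(t)|^2<\infty$;
\item[(iii)] $u$, $y$, and $v$ (respectively $e$) have spectra.
\end{enumerate}
\end{definition}

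Condition (i) says only that the loop does not anticipate the noise. The element $\xi$ may contain a random initial state, channel noise, or randomization. The sensitivity-like functions are $T_{gn}=\sqrt{\phi_g/\phi_n}$. In particular, $T_{uw}$, $T_{yw}$, $T_{ud}$, and $T_{yd}$ are the sensitivity, load disturbance sensitivity, noise sensitivity, and complementary sensitivity. By Assumption~\ref{ass} and the integrability of $\phi_g$, we have $P_s[\log^+T_{gn}]<\infty$, so $\cG_s[T_{gn}]\in[0,\infty)$ is well defined.

\begin{definition}\textnormal{(\textbf{Bode-Like Integrals})}
For a sensitivity-like function $T$, put
\begin{equation}\label{bode}
\cB_\infty[T]=\liminf_{\sigma\to\infty}\frac\sigma2\log\cG_\sigma[T],\qquad
\cB_0[T]=\liminf_{\sigma\to0^+}\frac1{2\sigma}\log\cG_\sigma[T].
\end{equation}
The roll-off constant of a control noise loop and the tracking constant of a measurement noise loop are
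\begin{equation}\label{kappa}
\kappa_\infty=\limsup_{\sigma\to\infty}\cG_\sigma\big[\,|\omega|\,T_{vw}\big],\qquad
\kappa_0=\limsup_{\sigma\to0^+}\cG_\sigma\big[\,T_{ed}/|\omega|\,\big].
\end{equation}
\end{definition}

The expressions in~\eqref{bode} integrate $(2\pi)^{-1}\log T$ against $\sigma^2/(\sigma^2+\omega^2)$ and $1/(\sigma^2+\omega^2)$. By monotone convergence,
\[
\cB_\infty[T]=\frac1{2\pi}\int\log T\,d\omega,\qquad \cB_0[T]=\frac1{2\pi}\int\log T\,\frac{d\omega}{\omega^2}
\]
whenever the integral on the right exists in $[-\infty,\infty]$.

\begin{remark}\label{remk}
For a stable rational loop with strictly proper loop gain $L$, we have $\kappa_\infty=\lim_{s\to\infty}|sL(s)|$ and $\kappa_0=\lim_{s\to0}1/|sL(s)|$. So $\kappa_\infty=0$ means relative degree at least two, and $\kappa_0=0$ means at least two integrators. Conditions of this kind are not written in Corollary~3 of the arXiv version of~\cite{Wan}, but they are needed even for linear controllers and Gaussian noise~\cite{Seron}. For $G=1/(s+1)$ and $k>0$, the controller $k$ gives $\cB_\infty[T_{uw}]=-k/2$, and the controller $k(s+1)/s$ gives $\cB_0[T_{yd}]=-1/(2k)$.
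\end{remark}

For a process $g$ that is bounded in mean square, and for $\re s>0$, define the discounted future and its unpredictable part by
\[
\hat g_s(t)=\int_0^\infty e^{-s\tau}g(t+\tau)\,d\tau,\qquad \tilde g_s(t)=\hat g_s(t)-\E[\hat g_s(t)\mid\cF_t].
\]
Both are analytic in $s$, with values in the square-integrable random variables. If $g$ has a spectrum, put
\[
\cE_g(s)=\|\tilde g_s\|,\qquad \cL_g(s)=\big(\cG_s[\phi_g]/(2\re s)\big)^{1/2}.
\]
By independence of $\xi$ and stationarity, $\cE_n(s)^2=\E|\hat n_s(0)-\E[\hat n_s(0)\mid\cN_0]|^2$, which depends on the noise alone. Property~\ref{wold} below shows that $\cL_n(s)^2$ is the corresponding error of the best linear predictor.

\begin{definition}\textnormal{(\textbf{Prediction Gains})}
Let $\rho_n(s)=\cE_n(s)^2/\cL_n(s)^2\in[0,1]$. The prediction gains of $n$, with values in $[0,\infty]$, are
\begin{equation}\label{Delta}
\Delta_\infty(n)=\sup_{\sigma>0}\frac{\sigma\,[1-\rho_n(\sigma)]}4,\qquad
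\Delta_0(n)=\sup_{\sigma>0}\frac{1-\rho_n(\sigma)}{4\sigma}.
\end{equation}
The noise is linearly predictable if $\E[n(t)\mid\cN_0]$ lies in the linear past at time $0$ for every $t\ge0$.
\end{definition}

We need four standard facts. The first follows by expanding the second moments and applying dominated convergence.

\begin{property}\label{filt}
Let $g$ have a spectrum and be extended by zero to $t<0$. Let $R$ be proper and rational, without imaginary poles, acting through its feedthrough and its integrable two-sided impulse response. Then $\|Rg\|^2=(2\pi)^{-1}\int|R(j\omega)|^2d\mu_g$. If $R$ is real, then $\mu_{Rg}=|R|^2\mu_g$. Adding a transient that decays exponentially in mean square does not change a spectrum.
\end{property}

\begin{property}\label{szego}\textnormal{(\textbf{Szeg\H{o}--Kolmogorov--Krein}: see~\cite[Ch.~4]{Hoffman})}
Let $\Lambda$ be a finite positive measure on the unit circle, whose absolutely continuous part has density $\Lambda'$ with respect to normalized arc length $d\vartheta$. The infimum of $\int|Q|^2d\Lambda$ over polynomials with $Q(0)=1$ is $\exp\int\log\Lambda'\,d\vartheta$, where the integrals are over the circle.
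\end{property}

\begin{property}\label{wold}\textnormal{(\textbf{Linear Innovations}: see~\cite[Ch.~XII]{Doob})}
There is a real outer function $H\in H^2$, with impulse response $h$, such that $\phi_n=|H(j\omega)|^2$, $|H(s)|^2=\cG_s[\phi_n]$, and $n(t)=\int_{-\infty}^th(t-\tau)d\nu(\tau)$. Here $\nu(0)=0$, $\nu$ has orthogonal increments with $\E(d\nu)^2=dt$, and its increments up to time $t$ span the linear past at time $t$. Consequently, as in the Hansen--Sargent formula~\cite{HS}, the error of the best linear predictor of $\hat n_s(t)$ is
\begin{equation}\label{HS}
H(s)\int_t^\infty e^{-s(\tau-t)}d\nu(\tau).
\end{equation}
\end{property}

\begin{property}\label{pip}\textnormal{(\textbf{Parity Interlacing}: see~\cite{YBL})}
A proper real rational plant can be internally stabilized by a stable proper real rational controller if and only if it has an even number of real poles between any two of its zeros in $[0,\infty]$.
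\end{property}

The next lemma supplies the linear part of our controllers. Its integral formulas are the classical ones~\cite{FL,Middleton}.

\begin{lemma}\label{lin}
Let $0\le\kappa<\infty$. There is a stable proper real rational $S_\kappa$ such that $S_\kappa/a$ is stable, $1-S_\kappa=\kappa/s+O(s^{-2})$ at infinity, and
\[
\frac1{2\pi}\int\log|S_\kappa(j\omega)|\,d\omega=\sum_{p_i\in\UP}p_i-\frac\kappa2 .
\]
For $\kappa=0$ it can be chosen with $1-S_0=O(s^{-r-1})$. If $b(0)\ne0$, there is a stable real rational $V_\kappa$ such that $V_\kappa/b$ is stable, $V_\kappa/G$ is proper, $1-V_\kappa=\kappa s+O(s^2)$ at zero, and
\[
\frac1{2\pi}\int\log|V_\kappa(j\omega)|\,\frac{d\omega}{\omega^2}=\sum_{z_i\in\UZ}\frac1{z_i}-\frac\kappa2 .
\]
Both integrals converge absolutely.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Prediction-Theoretic Constraints on Sensitivity-Like Functions}\label{sec3}

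In a linear loop, the sensitivity and the complementary sensitivity add up to one at every point of the right half-plane. This section proves an inequality that replaces this identity in every admissible loop. We first show that zeros of $s\mapsto\tilde g_s$ make a signal more predictable than its spectrum alone would indicate.

\begin{lemma}\label{interp}
Let $g$ be adapted to $(\cF_t)$ and have a spectrum. Suppose that for every $t\ge0$ the function $s\mapsto\tilde g_s(t)$ vanishes, with multiplicity, at the zeros of a finite Blaschke product $\Pi$ of the right half-plane, possibly $\Pi=1$. Then
\[
\cE_g(s)\le|\Pi(s)|\,\cL_g(s),\qquad \re s>0 .
\]
\end{lemma}
\begin{proof}
The claim is immediate if $\Pi(s)=0$. Otherwise fix $s$, write $\lambda$ for the variable of filters, and put $\zeta(\lambda)=(\lambda-s)/(\lambda+\bar s)$. The map $\omega\mapsto\zeta(j\omega)$ carries the Poisson measure at $s$ to normalized arc length. Let $\Lambda$ be the image of $d\mu_g/(2\pi|s-j\omega|^2)$, so that $\Lambda'=\phi_g/(2\re s)$. By Property~\ref{szego}, for each $\epsilon>0$ there is a polynomial $Q$ with $Q(0)=1$ and
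\begin{equation}\label{Q}
\frac1{2\pi}\int\frac{|Q(\zeta(j\omega))|^2}{|s-j\omega|^2}\,d\mu_g\le\cL_g(s)^2+\epsilon .
\end{equation}
Let $\alpha$ range over the zeros of $\Pi$, with multiplicities $k_\alpha$. Partial fractions give
\[
R(\lambda):=\frac{\Pi(s)\,Q(\zeta(\lambda))}{\Pi(\lambda)\,(s-\lambda)}
=\frac1{s-\lambda}+\sum_\alpha\sum_{k=0}^{k_\alpha-1}\frac{c_{\alpha k}}{(\alpha-\lambda)^{k+1}}+R_-(\lambda),
\]
where $R_-$ is stable and strictly proper.

The first filter on the right maps $g$ to $\hat g_s$. The filter $(\alpha-\lambda)^{-k-1}$ maps $g$ to $(-\partial_\alpha)^k\hat g_\alpha/k!$, which is adapted because $\partial_\alpha^k\tilde g_\alpha(t)=0$. The process $R_-g$ is adapted by causality. Hence $(Rg)(t)-\hat g_s(t)$ is $\cF_t$-measurable, and
\[
\cE_g(s)^2\st{a}{\le}\|Rg\|^2\st{b}{=}\frac1{2\pi}\int|R(j\omega)|^2d\mu_g\st{c}{\le}|\Pi(s)|^2\big(\cL_g(s)^2+\epsilon\big).
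\]
Here (a) holds because conditional expectation minimizes the mean-square error; (b) is Property~\ref{filt}; and (c) uses $|\Pi(j\omega)|=1$ and~\eqref{Q}. Let $\epsilon\to0$.
\end{proof}

Mean-square stability forces such zeros.

\begin{lemma}\label{pl}
In every admissible loop, $\phi_y=|G|^2\phi_u$, and for $\re s>0$,
\[
\cE_u(s)\le|\Pi_p(s)|\,\cL_u(s),\qquad \cE_y(s)\le|\Pi_z(s)|\,\cL_y(s).
\]
\end{lemma}
\begin{proof}
Since $x$ and $u$ are bounded in mean square, integration by parts in~\eqref{plant} gives $(sI-A)\hat x_s(t)=B\hat u_s(t)+x(t)$. Multiplying by $C\adj(sI-A)$ yields
\begin{equation}\label{lap}
a(s)\hat y_s(t)=b(s)\hat u_s(t)+C\adj(sI-A)\,x(t).
\end{equation}
The last term is $\cF_t$-measurable, so $a(s)\tilde y_s(t)=b(s)\tilde u_s(t)$. Because $a$ and $b$ are coprime, $\tilde u_s(t)$ vanishes on $\UP$ and $\tilde y_s(t)$ vanishes on $\UZ$, with multiplicity. Lemma~\ref{interp} gives both inequalities.

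Next, divide~\eqref{lap} at $t=0$ by $(s+1)^{\deg a}$. The processes $a(s)(s+1)^{-\deg a}y$ and $b(s)(s+1)^{-\deg a}u$ then differ by an exponentially decaying transient. Property~\ref{filt} gives $|a|^2\mu_y=|b|^2\mu_u$, and so $\phi_y=|G|^2\phi_u$.
\end{proof}

\begin{theorem}\label{thm1}
Consider an admissible control noise loop in which $v(t)$ is $\cF_{t-\delta}$-measurable for all $t\ge0$, where $\delta\ge0$. (The value $\delta=0$ always qualifies.) For $\re s>0$,
\begin{equation}\label{m1}
|\Pi_p(s)|\,\cG_s[T_{uw}]+e^{-\delta\re s}\,\cG_s[T_{vw}]\ \ge\ \sqrt{\rho_w(s)} .
\end{equation}
\end{theorem}
\begin{proof}
The process $g(t)=v(t+\delta)$ is adapted and has the same spectrum as $v$. The difference $\hat v_s(t)-e^{-s\delta}\hat g_s(t)=\int_0^\delta e^{-s\tau}v(t+\tau)d\tau$ is $\cF_t$-measurable, so $\tilde v_s=e^{-s\delta}\tilde g_s$. Therefore
\[
\cE_w(s)\st{a}{\le}\cE_u(s)+e^{-\delta\re s}\cE_g(s)\st{b}{\le}|\Pi_p(s)|\,\cL_u(s)+e^{-\delta\re s}\cL_v(s),
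\]
where (a) is the triangle inequality for $\tilde w_s=\tilde u_s+\tilde v_s$, and (b) applies Lemma~\ref{pl} to $u$ and Lemma~\ref{interp} with $\Pi=1$ to $g$. Divide by $\cL_w(s)>0$.
\end{proof}

\begin{primed}{\ref{thm1}}
In every admissible measurement noise loop, for $\re s>0$,
\begin{equation}\label{m2}
|\Pi_z(s)|\,\cG_s[T_{yd}]+\cG_s[T_{ed}]\ \ge\ \sqrt{\rho_d(s)} .
\end{equation}
\end{primed}
\begin{proof}
Since $d=y+e$, the same two lemmas give $\cE_d\le\cE_y+\cE_e\le|\Pi_z|\cL_y+\cL_e$. Divide by $\cL_d(s)$.
\end{proof}

\begin{remark}
At $s=z_i\in\UZ$, inequality~\eqref{m2} becomes $P_{z_i}[\log T_{ed}]\ge\frac12\log\rho_d(z_i)$. Likewise, $P_{p_i}[\log T_{vw}]\ge\delta\re p_i+\frac12\log\rho_w(p_i)$ for $p_i\in\UP$. These are Poisson constraints of the Freudenberg--Looze type~\cite{FL}, valid for nonlinear controllers. Neither proof inverts the plant, the controller, or the frequency variable of a signal.
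\end{remark}

\section{Exact Bounds of Performance Limitations}\label{sec4}

The lower bounds will follow by letting $s\to\infty$ in~\eqref{m1} and $s\to0$ in~\eqref{m2}. To match them, we turn a nonlinear predictor into a correction of the noise. Fix $\sigma>0$ and put
\[
\eta(t)=\int_t^\infty e^{-\sigma(\tau-t)}d\nu(\tau),\qquad m(\omega)=\frac{\sigma^2}{\sigma^2+\omega^2}.
\]
Filters now act on two-sided stationary processes through their spectral representations. Thus $\phi_\eta=1/(\sigma^2+\omega^2)$ and $n=(\sigma-s)H(s)\,\eta$.

A \emph{predictor} is a process $\beta$ formed by the time shifts of a real square-integrable $\cN_0$-measurable variable. It is adapted to $(\cN_t)$ and jointly stationary with $n$ and $\eta$. It is mean-square continuous, because the shifts of $n$ form a strongly continuous unitary group. Write
\[
\varepsilon=\eta-\beta,\qquad \rho_\beta=2\sigma\,\E\varepsilon(0)^2 .
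\]
The best predictor is $\beta^\star(t)=\E[\eta(t)\mid\cN_t]$. By~\eqref{HS}, $\tilde n_\sigma=H(\sigma)(\eta-\beta^\star)$, and hence $\rho_{\beta^\star}=\rho_n(\sigma)$.

\begin{lemma}\label{shape}
Let $\beta=\beta^\star$ or, if $\phi_n$ is rational, let $\beta$ be any predictor. Then
\begin{equation}\label{q}
q_\infty=\frac{\sigma^2H(s)}{\sigma+s}\,\beta,\qquad q_0=-\frac{s^2H(s)}{\sigma+s}\,\beta
\end{equation}
are stationary finite-variance processes adapted to $(\cN_t)$. Moreover,
\begin{equation}\label{gain}
\frac1{4\pi}\int\log\frac{\phi_{n-q_\infty}}{\phi_n}\,d\omega\le-\frac{\sigma(1-\rho_\beta)}4,\qquad
\frac1{4\pi}\int\log\frac{\phi_{n-q_0}}{\phi_n}\,\frac{d\omega}{\omega^2}\le-\frac{1-\rho_\beta}{4\sigma},
\end{equation}
and both integrands have integrable positive parts.
\end{lemma}
\begin{proof}
If $\phi_n$ is rational, then $H$ is rational, stable, and strictly proper. Both filters in~\eqref{q} are then stable and proper, which proves the first claim.

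For general $\phi_n$, take $\beta=\beta^\star$. For $\tau\ge0$, the variable
\[
\varepsilon(0)-e^{-\sigma\tau}\varepsilon(\tau)=\int_0^\tau e^{-\sigma t}d\nu(t)-\beta(0)+e^{-\sigma\tau}\beta(\tau)
\]
is $\cN_\tau$-measurable, and so is orthogonal to $\varepsilon(\tau)$. Hence $r_\varepsilon(\tau)=e^{-\sigma|\tau|}\rho_n(\sigma)/(2\sigma)$. Since $\mu_\beta\le2\mu_\eta+2\mu_\varepsilon$, both $\mu_\varepsilon$ and $\mu_\beta$ are absolutely continuous, with
\begin{equation}\label{ou}
\phi_\varepsilon=\frac{\rho_n(\sigma)}{\sigma^2+\omega^2},\qquad \phi_\beta\le\frac4{\sigma^2+\omega^2}.
\end{equation}
Either filter $R$ in~\eqref{q} satisfies $|R|^2\phi_\beta\le4\phi_n$, so $R\beta$ has finite variance. The filters $R_k=kR/(s+k)$, $k\ge1$, belong to $H^2$ and thus have causal square-integrable impulse responses. As $\phi_\beta$ is bounded, $R_k\beta$ is a mean-square limit of causal convolutions over finite intervals, and it is adapted. Dominated convergence gives $R_k\beta\to R\beta$ in mean square, so $R\beta$ is adapted too.

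We now prove~\eqref{gain} in both cases. On the imaginary axis, $(\sigma-s)m=\sigma^2/(\sigma+s)$ and $(\sigma-s)(1-m)=-s^2/(\sigma+s)$. Therefore
\[
n-q_\infty=(\sigma-s)H\,\big[(1-m)\eta+m\varepsilon\big],\qquad
n-q_0=(\sigma-s)H\,\big[m\eta+(1-m)\varepsilon\big].
\]
The joint spectral density matrix of $(\eta,\varepsilon)$ is positive semidefinite, so its quadratic form is convex. Since $0\le m\le1$, this gives
\begin{equation}\label{pt}
\frac{\phi_{n-q_\infty}}{\phi_n}\le1-m+\sigma^2\phi_\varepsilon=1+\sigma^2(\phi_\varepsilon-\phi_\eta),\qquad
\frac{\phi_{n-q_0}}{\phi_n}\le1+\omega^2(\phi_\varepsilon-\phi_\eta).
\end{equation}
Finally, $\log(1+c)\le c$ and
\[
\frac1{2\pi}\int(\phi_\varepsilon-\phi_\eta)\,d\omega\le\E\varepsilon(0)^2-\frac1{2\sigma}=-\frac{1-\rho_\beta}{2\sigma}.
\]
Together with~\eqref{pt}, these prove~\eqref{gain} and provide the integrable majorants.
\end{proof}

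The next two theorems are the main results. Their right-hand sides may equal $-\infty$.

\begin{theorem}\label{thm2}
For every plant~\eqref{plant}, every noise $w$ satisfying Assumption~\ref{ass}, and every $0\le\kappa<\infty$, the infimum over admissible control noise loops with $\kappa_\infty\le\kappa$ is
\begin{equation}\label{main1}
\inf\cB_\infty[T_{uw}]=\sum_{p_i\in\UP}p_i-\frac\kappa2-\Delta_\infty(w).
\end{equation}
In addition, every admissible loop with a delay $\delta>0$ as in Theorem~\ref{thm1} satisfies $\cB_\infty[T_{uw}]\ge\sum_{p_i\in\UP}p_i-\Delta_\infty(w)$, whatever its roll-off constant.
\end{theorem}
\begin{proof}
\emph{Lower bound.} We may assume that $\Delta=\Delta_\infty(w)$ is finite. As $\sigma\to\infty$,
\[
|\Pi_p(\sigma)|\,\cG_\sigma[T_{uw}]\st{a}{\ge}\sqrt{\rho_w(\sigma)}-\cG_\sigma[T_{vw}]
\st{b}{\ge}\sqrt{1-\frac{4\Delta}\sigma}-\frac{\kappa+o(1)}\sigma
=1-\frac{2\Delta+\kappa+o(1)}\sigma .
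\]
Here (a) is~\eqref{m1}, and (b) uses~\eqref{Delta}, \eqref{kappa}, and $\cG_\sigma[\,|\omega|\,]=\sigma$. Take logarithms and multiply by $\sigma/2$. Since $-\frac\sigma2\log|\Pi_p(\sigma)|\to\sum\re p_i=\sum p_i$, the lower bound follows.

Dominated convergence gives $P_\sigma[\log^+T_{vw}]/\sigma\to0$. So if $\delta>0$, the term $e^{-\delta\sigma}\cG_\sigma[T_{vw}]$ in~\eqref{m1} is $o(1/\sigma)$, and the same argument applies with $\kappa$ replaced by zero.

\emph{Upper bound.} Fix $\sigma>0$, take $\beta$ as in Lemma~\ref{shape}, and define
\begin{equation}\label{loop1}
u=S_\kappa(w-q_\infty),\quad x=\adj(sI-A)B\,\frac{S_\kappa}{a}\,(w-q_\infty),\quad v=(1-S_\kappa)w+S_\kappa q_\infty .
\end{equation}
By Lemma~\ref{lin} these filters are stable and proper. The signals are stationary and adapted, and they satisfy~\eqref{plant} and $u=w-v$. Hence the loop is admissible.

By~\eqref{q} and~\eqref{loop1}, there is a constant $c$ such that
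\[
|\omega|\,T_{vw}\le|\omega|\,|1-S_\kappa(j\omega)|+c\sqrt{\phi_\beta}.
\]
The first term is bounded and tends to $\kappa$ at infinity, so its Poisson mean $P_\tau$ tends to $\kappa$ as $\tau\to\infty$. For the second term, $P_\tau[\sqrt{\phi_\beta}]^2\le(\pi\tau)^{-1}\int\phi_\beta\,d\omega\to0$. Since $\cG_\tau\le P_\tau$, we obtain $\kappa_\infty\le\kappa$.

Finally, $T_{uw}^2=|S_\kappa|^2\phi_{w-q_\infty}/\phi_w$. Lemmas~\ref{lin} and~\ref{shape} give
\begin{equation}\label{up1}
\cB_\infty[T_{uw}]=\frac1{2\pi}\int\log T_{uw}\,d\omega\le\sum_{p_i\in\UP}p_i-\frac\kappa2-\frac{\sigma(1-\rho_\beta)}4 .
\end{equation}
Choose $\beta=\beta^\star$ and take the infimum over $\sigma$.
\end{proof}

\begin{primed}{\ref{thm2}}
For every plant~\eqref{plant} with $b(0)\ne0$, every noise $d$ satisfying Assumption~\ref{ass}, and every $0\le\kappa<\infty$, the infimum over admissible measurement noise loops with $\kappa_0\le\kappa$ is
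\begin{equation}\label{main2}
\inf\cB_0[T_{yd}]=\sum_{z_i\in\UZ}\frac1{z_i}-\frac\kappa2-\Delta_0(d).
\end{equation}
The right-hand side remains a lower bound when $b(0)=0$.
\end{primed}
\begin{proof}
\emph{Lower bound.} Assume that $\Delta=\Delta_0(d)$ is finite. As $\sigma\to0^+$, \eqref{m2}, \eqref{Delta}, and~\eqref{kappa} give
\[
|\Pi_z(\sigma)|\,\cG_\sigma[T_{yd}]\ge\sqrt{1-4\Delta\sigma}-(\kappa+o(1))\sigma=1-(2\Delta+\kappa+o(1))\sigma .
\]
Take logarithms, divide by $2\sigma$, and use $-(2\sigma)^{-1}\log|\Pi_z(\sigma)|\to\sum1/z_i$.

\emph{Upper bound.} With $\sigma$ and $\beta$ as in Lemma~\ref{shape}, define
\begin{equation}\label{loop2}
u=\frac{V_\kappa}G\,(d-q_0),\qquad x=\adj(sI-A)B\,\frac{V_\kappa}{b}\,(d-q_0).
\end{equation}
These filters are stable and proper, and~\eqref{plant} holds. The loop is therefore admissible, with $y=V_\kappa(d-q_0)$ and $e=(1-V_\kappa)d+V_\kappa q_0$. For some constant $c$,
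\[
\frac{T_{ed}}{|\omega|}\le\frac{|1-V_\kappa(j\omega)|}{|\omega|}+c\,|\omega|\sqrt{\phi_\beta}.
\]
The first term is bounded and tends to $\kappa$ at zero, so its Poisson mean $P_\tau$ tends to $\kappa$ as $\tau\to0^+$. For the second term, $P_\tau[\,|\omega|\sqrt{\phi_\beta}]^2\le(\tau/\pi)\int\phi_\beta\,d\omega\to0$. Thus $\kappa_0\le\kappa$. Lemmas~\ref{lin} and~\ref{shape} give
\begin{equation}\label{up2}
\cB_0[T_{yd}]=\frac1{2\pi}\int\log T_{yd}\,\frac{d\omega}{\omega^2}\le\sum_{z_i\in\UZ}\frac1{z_i}-\frac\kappa2-\frac{1-\rho_\beta}{4\sigma}.
\end{equation}
Choose $\beta=\beta^\star$ and take the infimum over $\sigma$.
\end{proof}

The loops just constructed use the entire past of the noise. For rational spectra and suitable plants, finite-dimensional controllers that measure only $y$, or only $e$, approach the same values.

\begin{theorem}\label{thm3}
Let $\phi_n$ be rational and $\kappa=0$. For~\eqref{main1}, suppose that $G$ has no finite zero with $\re s\ge0$. For~\eqref{main2}, suppose that $A$ is Hurwitz and $b(0)\ne0$. Then the infimum is unchanged when it is restricted to time-invariant output feedback controllers that consist of proper rational filters and one bounded Lipschitz static map. These controllers can be chosen so that, from every square-integrable $\cF_0$-measurable initial state, the loop converges exponentially in mean square to a stationary regime.
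\end{theorem}
\begin{proof}
Let $n_k=(s+1)^{-k}n$ for $k\ge r$. The functions $t^{k-1}e^{-t}$, $k\ge r$, span a dense subspace of $L^2(0,\infty)$. Indeed, if $f$ is orthogonal to them, all derivatives of order at least $r-1$ of its Laplace transform vanish at $s=1$. The transform is then a polynomial that tends to zero at $+\infty$, so $f=0$. Since $\phi_n$ is bounded and $n$ is mean-square continuous, the variables $n_k(0)$ generate $\cN_0$.

By martingale convergence and the density of bounded Lipschitz functions, $\beta^\star(0)$ is a mean-square limit of variables $\psi(n_r(0),\dots,n_N(0))$ with $\psi$ bounded and Lipschitz. For the predictors $\beta=\psi(n_r,\dots,n_N)$, the number $\rho_\beta$ is therefore arbitrarily close to $\rho_n(\sigma)$. In view of~\eqref{up1} and~\eqref{up2}, it remains to realize the corresponding loops. We use the internal model structure~\cite{MZ}.

For control noise, let the controller compute
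\[
n_k'=\frac{1}{(s+1)^kG}\,y+\frac1{(s+1)^k}\,v,\qquad
v=Ky+\frac{\sigma^2H}{\sigma+s}\,\psi(n_r',\dots,n_N'),\qquad K=\frac{1-S_0}{S_0G}.
\]
All filters are proper, there is no algebraic loop, and the closed-loop equations are globally Lipschitz. Since $b$ is Hurwitz and $u+v=w$, the difference $n_k'-n_k$ is an exponentially decaying transient, whatever $v$ is. As $\psi$ is Lipschitz, $v-Ky-q_\infty$ also decays exponentially in mean square. The controller $K$ internally stabilizes $G$, because $1/(1+GK)=S_0$, $S_0G$, and $S_0K=(1-S_0)/G$ are stable and proper. Hence the signals converge exponentially to those of~\eqref{loop1}.

For measurement noise, let the controller compute
\[
\dot x_c=Ax_c+Bu,\qquad d'=e+Cx_c,\qquad
u=\frac{V_0}G\Big[d'+\frac{s^2H}{\sigma+s}\,\psi(n_r',\dots,n_N')\Big],
\]
with $n_k'=(s+1)^{-k}d'$. Then $d'-d=Ce^{At}(x_c(0)-x(0))$ decays exponentially. The filters and the plant are stable, so the signals converge exponentially to those of~\eqref{loop2}. In both cases the transients leave the spectra unchanged by Property~\ref{filt}.
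\end{proof}

We can now treat all four integrals and identify the noises for which~\eqref{old} is valid.

\begin{corollary}\label{cor}
Every admissible control noise loop with $\kappa_\infty=0$ satisfies
\begin{equation}\label{c1}
\cB_\infty[T_{uw}]=\cB_\infty\big[T_{yw}/|G|\big]\ge\sum_{p_i\in\UP}p_i-\Delta_\infty(w).
\end{equation}
If $b(0)\neq0$, every admissible measurement noise loop with $\kappa_0=0$ satisfies
\begin{equation}\label{c2}
\cB_0[T_{yd}]=\cB_0\big[\,|G|\,T_{ud}\big]\ge\sum_{z_i\in\UZ}\frac1{z_i}-\Delta_0(d).
\end{equation}
For each such plant and each noise satisfying Assumption~\ref{ass}, these bounds are the best possible. In either bound, the prediction gain can be dropped for all these loops if and only if the noise is linearly predictable.
\end{corollary}
\begin{proof}
The equalities follow from $\phi_y=|G|^2\phi_u$. The bounds and their sharpness are Theorems~\ref{thm2} and~\ref{thm2}$'$.

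Either prediction gain vanishes exactly when $\rho_n(\sigma)=1$ for all $\sigma>0$. Let $D(t)$ be $\E[n(t)\mid\cN_0]$ minus the projection of $n(t)$ onto the linear past at time $0$. By orthogonality,
\[
\cL_n(\sigma)^2-\cE_n(\sigma)^2=\E\Big|\int_0^\infty e^{-\sigma t}D(t)\,dt\Big|^2 .
\]
The function $D$ is bounded and continuous in mean square. By uniqueness of the Laplace transform, the right-hand side vanishes for all $\sigma$ if and only if $D\equiv0$.
\end{proof}

\begin{remark}
Gaussian noise is linearly predictable. Thus Corollary~\ref{cor} recovers the four bounds of~\cite{Wan} under the conditions of Remark~\ref{remk}. We keep $|G|$ inside the logarithm because $\int\log|G|\,d\omega=-\infty$ for a strictly proper plant. Many non-Gaussian noises are also linearly predictable. One example is the random telegraph signal $\chi_\gamma$, the symmetric Markov process on $\{\pm1\}$ whose conditional mean $t$ units ahead is $e^{-\gamma t}$ times its present value.
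\end{remark}

\begin{remark}\label{ex}
The prediction gains can be finite and positive. Let $n=\sqrt7\,\chi_1+\chi_7$ with independent telegraph signals. Then
\[
\phi_n=\frac{14}{\omega^2+1}+\frac{14}{\omega^2+49},\qquad H(s)=\frac{\sqrt{28}\,(s+5)}{(s+1)(s+7)} .
\]
The four values of $n$ are distinct, so its past determines the pasts of both components. Hence $2\sigma\cE_n(\sigma)^2=14(\sigma+1)^{-2}+14(\sigma+7)^{-2}$, and
\[
\rho_n(\sigma)=1-\frac{2\sigma}{(\sigma+5)^2},\qquad \Delta_\infty(n)=\frac12,\qquad \Delta_0(n)=\frac1{50}.
\]
For the unstable plant $1/(s-p)$ with $0<p<1/2$, Theorem~\ref{thm3} yields a finite-dimensional output feedback controller with $\kappa_\infty=0$ and a negative sensitivity integral. Under Gaussian noise with the same PSD, every admissible loop with $\kappa_\infty=0$ has integral at least $p$.
\end{remark}

\begin{remark}
If $A$ is Hurwitz and $w$ is not linearly predictable, an admissible loop can avoid amplification altogether. Choose $\sigma$ with $\rho_w(\sigma)<1$ and take $v=q_\infty$ with $\beta=\beta^\star$. By~\eqref{ou} and~\eqref{pt},
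\[
T_{uw}^2\le1-[1-\rho_w(\sigma)]\frac{\sigma^2}{\sigma^2+\omega^2}<1,\qquad T_{vw}\le\frac{2\sigma^2}{\sigma^2+\omega^2}.
\]
The noise is attenuated at almost every frequency, although the control rolls off at second order.
\end{remark}

The last result compares $\Delta_\infty$ with an information-theoretic correction. Define the negentropy rate of the whitened noise as $J(n)=\liminf_{\theta\to\infty}D_\theta/\theta$, where $D_\theta$ is the Kullback--Leibler divergence of the law of $\nu$ on $[0,\theta]$ from Wiener measure.

\begin{proposition}\label{neg}
Under Assumption~\ref{ass}, $\Delta_\infty(n)\le J(n)$. For a random telegraph signal, $\Delta_\infty=0$ while $J=\infty$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Negentropy rates were brought into Bode-type integrals by Fang, Chen, and Ishii~\cite{Fang14,FangTAC,FangBook}. In the discrete-time bound of~\cite[Corollary~4.2]{Fang14}, equality requires a Gaussian closed-loop signal. The correction in~\eqref{main1} is exact for every noise satisfying Assumption~\ref{ass}, and Proposition~\ref{neg} shows that it never exceeds $J$. The later continuous-time analysis in~\cite{WanIMMSE} bounds a total information rate under Brownian noise, and it also covers time-varying and nonlinear plants. Other work addresses preview~\cite{MDD}, channel capacity~\cite{MD}, and multivariable discrete-time plants~\cite{Ishii}. Those settings are not treated here.

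\section{Conclusion}\label{sec5}

For scalar continuous-time plants and noise satisfying Assumption~\ref{ass}, we found the infima of four Bode-like integrals over admissible loops with a prescribed bound on the roll-off or tracking constant. The weighted integrals require a plant with no zero at the origin. The distribution of the noise enters only through the ratio of its nonlinear and linear prediction errors, and linear predictability is necessary and sufficient for the classical bounds. The lower bounds apply to output feedback for every plant, but we have shown that output feedback approaches them only under the hypotheses of Theorem~\ref{thm3}. The exact output feedback values for other plants, and the multivariable case, remain to be determined.

\section*{Appendix}

\noindent\textbf{\textit{Proof of Lemma~\ref{lin}}}

Let $c$ be a nonzero real polynomial. The plant $G_1=1/[c(s)(s+1)^{r+1}]$ has no finite zeros, so by Property~\ref{pip} it has a stable proper stabilizing controller $K_1$. Put
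\[
S(s)=\frac1{1+G_1(s)K_1(s)}\cdot\frac{s+1}{s+1+\kappa}.
\]
This function is stable and proper. Internal stability excludes unstable cancellations, and $K_1$ is stable. Hence the zeros of $S$ in $\re s\ge0$ are exactly those of $c$, with multiplicity. The first factor is $1+O(s^{-r-1})$, so $S=1-\kappa/s+O(s^{-2})$ at infinity. Thus $\log|S(j\omega)|=O(\omega^{-2})$, and since its singularities are logarithmic, it is integrable.

Let $\Pi$ be the Blaschke product of the zeros $\alpha_i$ of $c$ with positive real part. The quotient $S/\Pi$ is outer, so $\cG_\sigma[|S|]=|S(\sigma)/\Pi(\sigma)|$. Therefore
\[
\frac1{2\pi}\int\log|S(j\omega)|\,d\omega=\lim_{\sigma\to\infty}\frac\sigma2\log\left|\frac{S(\sigma)}{\Pi(\sigma)}\right|=\sum_i\alpha_i-\frac\kappa2 .
\]
The choice $c=a$ gives $S_\kappa=S$.

If $b(0)\ne0$, take $c(s)=s^r\prod(s-1/z)$, with the product over all zeros $z$ of $b$. Following the inversion in~\cite{Middleton}, set $V_\kappa(s)=S(1/s)$. This function is stable and vanishes to order $r$ at infinity. Its finite zeros in $\re s\ge0$ are those of $b$, and it equals $1-\kappa s+O(s^2)$ at zero. The substitution $\omega\mapsto-1/\omega$ gives the weighted integral. \qed

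\medskip
\noindent\textbf{\textit{Proof of Proposition~\ref{neg}}}

Assume $J(n)<\infty$. Then the law of $\nu$ on every $[0,\theta]$ is absolutely continuous with respect to Wiener measure, and we may take $\nu$ continuous. Fix $\sigma>0$. Let $\beta$ be a predictor such that $\beta(t)$ is a bounded continuous function of finitely many increments of $\nu$ in $[t-\ell,t]$. Put
\[
\alpha(t)=\sigma^2\int_\ell^te^{-\sigma(t-\tau)}\beta(\tau)\,d\tau\quad(t\ge\ell),\qquad \alpha(t)=0\quad(t<\ell).
\]
This is a bounded causal functional of $\nu$ with Lipschitz paths. Hence $Y=\int_0^\theta\alpha\,d\nu-\frac12\int_0^\theta\alpha^2dt$ is defined pathwise, by integration by parts. Under Wiener measure the first integral is the It\^o integral, and $e^Y$ has mean one by Novikov's criterion. The Gibbs variational inequality then gives $D_\theta\ge\E Y$ under the true law.

Fubini's theorem and Young's convolution inequality give
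\[
\int_0^\theta\alpha\,d\nu=\sigma^2\int_\ell^\theta\beta(\tau)\big[\eta(\tau)-e^{-\sigma(\theta-\tau)}\eta(\theta)\big]d\tau,\qquad
\int_0^\theta\alpha^2dt\le\sigma^2\int_\ell^\theta\beta^2dt .
\]
Take expectations, divide by $\theta$, and let $\theta\to\infty$ to obtain
\[
J(n)\ge\sigma^2\,\E[\beta(0)\eta(0)]-\frac{\sigma^2}2\,\E\beta(0)^2=\frac{\sigma(1-\rho_\beta)}4 .
\]
The past increments of $\nu$ generate $\cN_0$, so predictors of this form approximate $\beta^\star$ in mean square. Thus $J(n)\ge\sigma[1-\rho_n(\sigma)]/4$ for every $\sigma$, which is the first claim.

The telegraph signal $\chi_\gamma$ is linearly predictable, so $\Delta_\infty=0$. Its innovation is $\nu(t)=(2\gamma)^{-1/2}[\chi_\gamma(t)-\chi_\gamma(0)+\gamma\int_0^t\chi_\gamma(\tau)d\tau]$. This process jumps with positive probability on every interval, so $D_\theta=\infty$ for all $\theta>0$. \qed

\end{document}
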